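# Optimal Compound Poisson Noise for Differentially Private Generalized β-models with Weight Levels Increasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degrees of a network with $n$ vertices and weights in $\{0,\dots,q-1\}$ can be released under $\varepsilon$-edge differential privacy by adding i.i.d. integer noise. Fan, Zhang and Yan (2020) use discrete Laplace noise, recommend symmetric laws, and suggest optimizing over differences of compound Poisson variables. We carry out this optimization for the uniform error, measured by the shortest interval that contains all $n$ noises with a fixed probability. Suppose that $\varepsilon-2\log n-2\log\log n\to\infty$, and that a scale $m\asymp nqe^{-\varepsilon/2}$ satisfies $\liminf m>1$. We then determine the optimal width with its leading constant. The optimal noise is a one-sided Poisson variable up to scaling and small corrections. Symmetric compound Poisson noise is strictly worse, by a factor that can tend to $2$. Every compound Poisson law loses at least a factor of order $\sqrt{\log n}$ against unrestricted i.i.d. noise, and the loss can be of order $\log n/\log\log n$. The same widths govern the non-denoised Z-estimator when the parameters lie in a compact negative interval and $\sqrt{n\log n}\ll m\ll n/\sqrt{\log n}$. For $\varepsilon=o(\log n)$, no i.i.d. noise improves the discrete Laplace width to first order.

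## 1 Introduction

Edge weights often carry the most sensitive information in a network, and a private release has to hide any change in one of them. In the β-model and its weighted versions the degree sequence is sufficient, so a standard approach is to publish the degrees with independent noise.

Karwa and Slavković (2016) added discrete Laplace noise to the degrees of a binary graph and estimated the parameters after denoising. Fan, Zhang and Yan (2020) allowed $q$ weight levels and omitted the denoising. For fixed $q$ and $\varepsilon\ge4\sqrt{\log n}$, they proved uniform consistency and asymptotic normality of a Z-estimator. The noise enters their consistency proof through its largest coordinate. They close by suggesting that the noise could be chosen optimally among differences of two i.i.d., or merely independent, discrete compound Poisson variables. Their supplement examines skew discrete Laplace laws and advises symmetry. More recently, Mandal and Nandy (2026) obtained private minimax rates for β-models up to constants and logarithmic factors, a precision too coarse for the comparisons made here.

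The suggested class consists of the infinitely divisible laws on the integers. It is important because any number of parties can generate such noise in shares. Discrete Laplace noise is optimal for a single count (Ghosh et al., 2012), but staircase noise improves on it for larger sensitivities (Geng and Viswanath, 2016). Pagh and Stausholm (2022) found infinitely divisible noise whose error decays exponentially in $\varepsilon$. The work closest to ours is Harrison and Manurangsi (2025). They constructed symmetric compound Poisson noise whose mean squared error is within a constant factor of the staircase optimum, and concluded that infinite divisibility causes no separation in utility.

We show that the uniform error behaves differently. When $\varepsilon$ is somewhat above $2\log n$ and $q$ is large enough, as specified in (2.4), infinite divisibility costs an unbounded factor, which we compute to first order. In the same range symmetry costs a further constant factor. The reason is that privacy limits the largest atom of the noise. A compound Poisson law can lower that atom only by adding jumps, and jumps create tails. When the jumps all have one sign, only one tail appears.

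Our construction combines a narrow core with rare long jumps, an idea taken from Pagh and Stausholm and from Harrison and Manurangsi. Poisson and Skellam noise have been used under relaxed privacy notions by Ghazi et al. (2020) and Agarwal et al. (2021). Our lower bound uses Cramér's exponential tilting, applied uniformly over jump measures.

Section 2 states the results and Section 3 evaluates them numerically. Section 4 discusses their scope. The proofs are in Section 5.

## 2 Main Results

### 2.1 Notations

Limits are taken as $n\to\infty$, and both $q\ge2$ and $\varepsilon>0$ may depend on $n$. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The letter $C$ denotes constants that may change between occurrences. For a law $p$ on $\mathbb Z$, let $M(p)=\max_xp(x)$, and use the same notation for a random variable with that law.

Fix $\gamma\in(0,1)$ and put
$$\Delta=q-1,\quad \lambda=e^{-\varepsilon/2},\quad \delta=1-(1-\gamma)^{1/n},\quad L=\log\frac1\delta,\quad m=\frac{2\Delta\lambda}{\delta}.$$
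Thus $n\delta\to-\log(1-\gamma)$ and $L\sim\log n$.

### 2.2 Edge Differential Privacy

Let $a_{ij}=a_{ji}\in\{0,\dots,\Delta\}$ be the weights and $d_i=\sum_{j\ne i}a_{ij}$ the degrees. Two graphs are neighbors if they differ in the weight of exactly one pair. A release is $\varepsilon$-edge differentially private if passing to a neighbor multiplies the probability of any event by at most $e^\varepsilon$.

We release $\bar d_i=d_i+e_i$, where the $e_i$ are i.i.d. with law $p$ on $\mathbb Z$. Changing one weight by $t$ shifts two degrees by $t$. Privacy therefore means that $p(x+t)p(y+t)\ge\lambda^2p(x)p(y)$ for all $x,y$ and $|t|\le\Delta$. Taking $x=y$ shows that this is equivalent to
$$p(x+t)\ge\lambda p(x)\qquad(x\in\mathbb Z,\ |t|\le\Delta).\tag{2.1}$$
The corresponding discrete Laplace law is $p(x)\propto\lambda^{|x|/\Delta}$. Fan, Zhang and Yan use $\lambda^{|x|}$, which protects a change of one unit. The two calibrations agree when $q=2$.

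A *compound Poisson* law is the law of $a+\sum_{y\in\mathbb Z\setminus\{0\}}yN_y$, where $a\in\mathbb Z$ and the $N_y$ are independent Poisson variables with summable rates $\nu_y$. We compare three classes:

- $\mathcal A$, all laws satisfying (2.1);
- $\mathcal C$, the compound Poisson laws in $\mathcal A$;
- $\mathcal S$, the laws in $\mathcal C$ with $a=0$ and $\nu_y=\nu_{-y}$.

The classes $\mathcal C$ and $\mathcal S$ correspond to the independent and the i.i.d. differences mentioned in Section 1.

The *width* of $p$ is the least number of integers in an interval $I$ such that $P(e_1,\dots,e_n\in I)\ge1-\gamma$, that is, $p(I^c)\le\delta$. Up to rounding, half the width is the $(1-\gamma)$-quantile of $\|\bar d-d\|_\infty$ after the best deterministic shift of the noise. Let $W_{\mathcal A}\le W_{\mathcal C}\le W_{\mathcal S}$ be the smallest widths in the three classes.

### 2.3 Estimation

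In the generalized β-model the weights are independent, with $P(a_{ij}=k)\propto e^{k(\alpha_i+\alpha_j)}$. Write
$$Ea_{ij}=u(\alpha_i+\alpha_j),\qquad v_{ij}=\operatorname{Var}a_{ij},\qquad v_{ii}=\sum_{j\ne i}v_{ij}.$$
Given a public centering constant $c_0$, the non-denoised Z-estimator solves
$$\bar d_i-c_0=\sum_{j\ne i}u(\hat\alpha_i+\hat\alpha_j),\qquad i=1,\dots,n.\tag{2.2}$$

For a class $\mathcal P$ of noise laws, let $\hat W_{\mathcal P}$ be the infimum of the length of $J$, taken over $p\in\mathcal P$, $c_0\in\mathbb R$ and deterministic intervals $J\ni0$ such that
$$P\big(\hat\alpha\text{ exists and }v_{ii}(\hat\alpha_i-\alpha_i)\in J\text{ for all }i\big)\ge1-\gamma.$$

### 2.4 Optimal Widths

For $\tau>0$ define
$$\Phi(\tau,L)=\inf_{y\in\{1,2,\dots\},\,z>0}\frac{yL+\tau(e^z-1)/y}{z},\qquad \Psi(\tau,L)=2\inf_{z>0}\frac{L+\tau(\cosh z-1)}{z}.\tag{2.3}$$
Our first theorem gives the three optimal widths.

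**Theorem 2.1.** *Assume that*
$$n\lambda\log n\to0\qquad\text{and}\qquad\liminf m>1.\tag{2.4}$$
*With $\tau=m^2/(2\pi)$,*
$$W_{\mathcal A}=\lceil(1+o(1))m\rceil,\qquad W_{\mathcal C}\sim\Phi(\tau,L),\qquad W_{\mathcal S}\sim\Psi(\tau,L).$$

**Corollary 2.1.** *Assume (2.4), and let $\kappa=\min_{z>0}(e^z-1)/z^2=1.544\ldots$ Then*
$$\liminf\frac{W_{\mathcal C}}{W_{\mathcal A}\sqrt{\log n}}>0,\qquad\liminf\frac{W_{\mathcal S}}{W_{\mathcal C}}>1.$$
*If $m^2/\log n\to\infty$, then*
$$W_{\mathcal C}\sim m\sqrt{\frac{2\kappa\log n}{\pi}},\qquad W_{\mathcal S}\sim2m\sqrt{\frac{\log n}{\pi}}.$$
*If $m^2/\log n\to0$, then*
$$W_{\mathcal C}\sim\frac{\log n}{\log(m^{-2}\log n)},\qquad W_{\mathcal S}\sim2W_{\mathcal C}.$$

**Remark 2.1.** In $\mathcal A$ symmetry costs nothing, because $p$ can be averaged with its reflection about the midpoint of $I$. This operation need not preserve infinite divisibility. In $\mathcal C$ the optimal core is $y$ times a Poisson variable, with $y$ as in (2.3), plus a smaller term that fills the gaps of the lattice. Its mean is not the midpoint of $I$, so the gain requires an interval that is asymmetric about the mean.

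Our second theorem concerns smaller privacy budgets, and allows $q$ to be fixed.

**Theorem 2.2.** *Let $q\ge2$ vary arbitrarily and put $r=2L/\varepsilon$. The discrete Laplace law has width $2\Delta r+O(1)$.*

1. *If $r\to\infty$, then $W_{\mathcal A}\sim W_{\mathcal C}\sim W_{\mathcal S}\sim2\Delta r$.*
2. *If $r$ has a limit in $(k,k+1)$ for an integer $k\ge1$, then $W_{\mathcal A}\sim W_{\mathcal C}\sim W_{\mathcal S}\sim2k\Delta+1$.*

Finally, the estimator inherits the separations of Theorem 2.1 when the noise dominates the sampling error.

**Theorem 2.3.** *Let $\alpha\in[-B,-b]^n$ for fixed $B\ge b>0$. Assume (2.4) and $\sqrt{n\log n}\ll m\ll n/\sqrt{\log n}$. Then*
$$\hat W_{\mathcal A}\sim m,\qquad \hat W_{\mathcal C}\sim m\sqrt{\frac{2\kappa\log n}{\pi}},\qquad \hat W_{\mathcal S}\sim2m\sqrt{\frac{\log n}{\pi}}.$$

## 3 Numerical Studies

The table evaluates the limiting formulas (2.3). It is not a finite-sample simulation.

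| $\tau/L$ | optimal jump $y$ | $\Phi/L$ | $\Psi/L$ | $\Psi/\Phi$ |
|---|---|---|---|---|
| $\to0$ | 1 | | | 2 |
| 0.01 | 1 | 0.38 | 0.63 | 1.67 |
| 0.1 | 1 | 0.82 | 1.21 | 1.48 |
| 1 | 2 | 2.49 | 3.02 | 1.21 |
| 10 | 6 | 7.86 | 9.02 | 1.15 |
| $\to\infty$ | $\to\infty$ | | | $\sqrt{2/\kappa}\approx1.14$ |

For a first example, take $\Delta=\lceil\log^2n\rceil$ and choose $\varepsilon$ so that $m=3/2$. Unrestricted noise confines each degree to two consecutive values. Compound Poisson noise needs $(1+o(1))\log n/\log\log n$ values, and symmetric compound Poisson noise needs twice as many.

For a second example, take $\Delta=\lceil n^{0.8}\rceil$ and $\varepsilon=2.2\log n$. Then $m\asymp n^{0.7}$, which lies in the range of Theorem 2.3. The discrete Laplace width has order $n^{0.8}$, whereas $W_{\mathcal C}\asymp n^{0.7}\sqrt{\log n}$ and $W_{\mathcal A}\asymp n^{0.7}$.

## 4 Summary and Future Study

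Changing the i.i.d. noise law gives no first-order gain in width when $\varepsilon=o(\log n)$. Under (2.4) the gain can be polynomial in $n$. The best compound Poisson law is then skew, and it remains an unbounded factor behind staircase noise.

Condition (2.4) requires a large budget and a growing number of weight levels. The lower bounds concern i.i.d. additive noise and the estimator (2.2). They do not cover dependent noise, preprocessing of the weights, or other estimators. The transition windows near $\varepsilon=2k^{-1}\log n$, $k=1,2,\dots$, and near $m=1$ also remain to be described.

## 5 Appendix: Proofs

Inequalities are asserted for all large $n$. When we divide into cases, we pass to subsequences along which one case holds.

### 5.1 Proof of Theorem 2.1 and Corollary 2.1

The proof has four steps. We use throughout that (2.4) implies
$$\lambda L=o(\delta),\qquad mL=o(\Delta).\tag{5.1}$$

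**Step 1: the functions $\Phi$ and $\Psi$.** Both are increasing, concave and homogeneous of degree one in $(\tau,L)$. Hence multiplying their arguments by $1+o(1)$ multiplies their values by $1+o(1)$.

**Lemma 5.1.**

(a) *We have $\Phi\ge2\sqrt{\kappa\tau L}$ and $\Psi\ge2\sqrt{2\tau L}$, with asymptotic equality as $\tau/L\to\infty$. Both functions are at most $C(L+\sqrt{\tau L})$.*

(b) *If $\ell=\log(L/\tau)\to\infty$, then $\Phi\sim L/\ell$ and $\Psi\sim2L/\ell$. The choice $y=1$ is asymptotically optimal.*

(c) *If $\tau\ge L$, then $\Phi\le2.54\sqrt{\tau L}$.*

(d) *The infimum of $\Psi/\Phi$ exceeds $1$.*

*Proof.* (a) The lower bounds follow from the arithmetic–geometric mean inequality and $\cosh z-1\ge z^2/2$. When $\tau/L\to\infty$, the optimal real $y$ in $\Phi$ tends to infinity, so rounding it is harmless. In $\Psi$ we take $z=\sqrt{2L/\tau}\to0$. For the upper bounds, take $(y,z)=(\lceil\sqrt{\tau/L}\rceil,1)$ in $\Phi$ and $z=\min(1,\sqrt{L/\tau})$ in $\Psi$.

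(b) The choice $y=1$, $z=\ell-\log\ell$ gives the upper bounds. For the lower bound on $\Phi$, put $t=z/y$, so that the expression in (2.3) becomes
$$\frac Lt+\frac{\tau(e^{ty}-1)}{y^2t}.$$
If $t\le\ell$, the first term is at least $L/\ell$. If $t>\ell\ge2$, then $e^{ty}-1\ge y^2(e^t-1)$, so the second term is at least $(L-\tau)/\ell$. Splitting in the same way at $z=\ell+\log2$ gives $\Psi\ge2(L-\tau)/(\ell+\log2)$.

(c) Let $y_*=2\sqrt{\tau/L}\ge2$. Some integer $y$ has $y/y_*\in[\sqrt{2/3},\sqrt{3/2}]$. With $z=\log5$,
$$\Phi\le\frac{2\sqrt{\tau L}}{\log5}\Big(\frac y{y_*}+\frac{y_*}y\Big)\le\frac{10\sqrt{\tau L}}{\sqrt6\log5}<2.54\sqrt{\tau L}.$$

(d) For $\tau\ge L$, parts (a) and (c) give $\Psi>\Phi$. For $\tau<L$, the same follows by evaluating
$$2L+2\tau(\cosh z-1)>L+\tau(e^z-1)$$
at the minimizer defining $\Psi$. The ratio $\Psi/\Phi$ is a continuous function of $\tau/L$, with limits $2$ at zero and $\sqrt{2/\kappa}>1$ at infinity. ∎

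Corollary 2.1 follows from Theorem 2.1 and this lemma.

**Step 2: privacy bounds the largest atom.** Let $p\in\mathcal A$ have width $W=o(\Delta)$, attained by $I$. By (2.1), each of the $2\Delta+1$ integers within distance $\Delta$ of a mode has mass at least $\lambda M(p)$. At most $W$ of them lie in $I$. Thus $(2\Delta+1-W)\lambda M(p)\le\delta$, and
$$M(p)\le\frac{1+o(1)}m.\tag{5.2}$$
Since $WM(p)\ge1-\delta$, we obtain $W\ge(1-o(1))m$.

Conversely, let $I$ contain $W=\lceil m/(1-\lambda)\rceil=o(\Delta)$ integers. The staircase law $p(x)\propto\lambda^{\lceil\operatorname{dist}(x,I)/\Delta\rceil}$ satisfies (2.1), and
$$p(I^c)\le\frac{2\Delta\lambda}{(1-\lambda)W}\le\delta.$$
This proves the formula for $W_{\mathcal A}$.

**Step 3: lower bounds for $\mathcal C$ and $\mathcal S$.** Let $X=\sum_y yN_y$ have a law in $\mathcal C$ of width $W$. The shift $a$ plays no role. By Lemma 5.1(a) we may assume that $W\le C(L+m\sqrt L)$. Then $W=o(\Delta)$ by (5.1), so (5.2) applies.

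Call $X'$ a *part* of $X$ if it is compound Poisson with zero shift and rates $\nu'_y\le\nu_y$. In law, $X$ is the sum of $X'$ and an independent remainder. Conditioning on the remainder shows that
$$\text{every part of }X\text{ has width at most }W.\tag{5.3}$$

*The case $m\le\log^2L$.* We have $M(X)\ge\exp(-\sum\nu_y)$. By (5.2) and $\liminf m>1$, the total rate is at least $2c$ for a constant $c\in(0,1)$. After a reflection if necessary, $X$ has a part $X'$ with positive jumps only and total rate $c$.

Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)L/\log L\rfloor$. Then
$$P(X'=0)>\delta,\qquad P(X'\ge k)\ge\frac{e^{-c}c^k}{k!}\ge e^{-1}L^{-k}>\delta.$$
Hence $W>k$. In the symmetric case, use a part with rate $c$ on each side. Both $\{X'\ge k\}$ and $\{X'\le-k\}$ have probability at least $e^{-2}L^{-k}>\delta$, so $W>2k$. Letting $\eta\downarrow0$ gives the required bounds, by Lemma 5.1(b).

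For the rest of this step, assume that $m>\log^2L$.

*Removing long jumps.* Let $k=\lfloor L/(3\log L)\rfloor$ and $y_0=W/k$. Then $y_0\le Cm/\log L=o(m)$.

Suppose that $\sum_{y\ge y_0}\nu_y\ge1/L$. A part $X'$ made of these jumps, with total rate $1/L$, would satisfy
$$P(X'=0)>\delta,\qquad P(X'\ge W)\ge e^{-1}L^{-2k}>\delta,$$
contrary to (5.3). The same argument applies to negative jumps. The part $X_1$ consisting of all jumps with $|y|<y_0$ therefore has
$$M(X_1)\le e^{2/L}M(X)\le\frac{1+o(1)}m.$$

Let $\sigma_1^2=\operatorname{Var}X_1$. Chebyshev's inequality gives $(4\sigma_1+1)M(X_1)\ge3/4$. Hence $\sigma_1\ge m/6$ and $y_0=o(\sigma_1)$. The standardized cumulant of order $j\ge3$ has absolute value at most $(y_0/\sigma_1)^{j-2}$, so $(X_1-EX_1)/\sigma_1$ converges to $N(0,1)$. For every fixed $x>0$, it follows that
$$(2x\sigma_1+1)M(X_1)\ge P(|N(0,1)|\le x)-o(1).$$
Letting $x\downarrow0$ gives $\sigma_1^2\ge(1-o(1))\tau$.

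Multiply the rates of $X_1$ by $\min(1,\tau/\sigma_1^2)$. If the jumps of one sign then contribute less than $\tau/\log L$ to the variance, delete them. The resulting part $Y$ has variance $\sigma^2\sim\tau$, and it is symmetric if $X$ is. From now on $\nu_y$ denotes its rates.

*Locating the tails.* By (5.3), there is an interval $[i_-,i_+]$ with $i_+-i_-<W$ that contains $Y$ with probability at least $1-\delta$. Put
$$K(t)=\log Ee^{tY}=\sum_y\nu_y(e^{ty}-1),\qquad\Lambda(t)=tK'(t)-K(t).$$
Fix $\eta\in(0,1/2)$ and set $L'=(1-2\eta)L$. We claim that
$$i_+\ge\inf_{t>0}\frac{K(t)+L'}t.\tag{5.4}$$

Suppose first that $\Lambda(t)<(1-\eta)L$ for all $t>0$. Then $Y$ has no positive jumps, and $\sum\nu_y=\Lambda(\infty)\le(1-\eta)L$. Thus $P(Y=0)>\delta$, which forces $i_+\ge0$. The quotient in (5.4) tends to $0$ as $t\to\infty$, so the claim holds.

Otherwise, choose $t>0$ with $\Lambda(t)=(1-\eta)L$. For all real $x$,
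$$x^2e^x\le(2+\max(x,0))(xe^x-e^x+1),$$
as one checks by differentiating the difference on each half-line. Apply this with $x=ty$ and sum against $\nu_y$.

- If there are no positive jumps, we obtain $t^2K''(t)\le2L$.
- If there are positive jumps, we obtain $t^2K''(t)\le(2+ty_0)L$. In this case $xe^x-e^x+1\ge x^2/2$ for $x\ge0$ gives $L\ge\Lambda(t)\ge t^2\tau/(2\log L)$. Hence $ty_0=O(\sqrt L)$.

In both cases $t\sqrt{K''(t)}=o(L)$.

Under the tilted law $e^{tY-K(t)}dP$, the variable $Y$ has mean $K'(t)$ and variance $K''(t)$. The event $\{|Y-K'(t)|\le2\sqrt{K''(t)}\}$ therefore has tilted probability at least $3/4$. Its original probability is at least
$$\tfrac34\exp\big(-\Lambda(t)-2t\sqrt{K''(t)}\big)>\delta.$$
Consequently
$$i_+\ge K'(t)-2\sqrt{K''(t)}=\frac{K(t)+\Lambda(t)-2t\sqrt{K''(t)}}t\ge\frac{K(t)+L'}t,$$
which proves (5.4). Applying it also to $-Y$ gives
$$W\ge\inf_{s,t>0}\Big\{\frac{K(t)+L'}t+\frac{K(-s)+L'}s\Big\}.\tag{5.5}$$

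*Optimizing the jumps.* If $Y$ is symmetric, then
$$K(t)=\sum_y\nu_y(\cosh ty-1)\ge\sigma^2(\cosh t-1),$$
and (5.5) gives $W\ge\Psi(\sigma^2,L')$.

In general, fix $s$ and $t$. The expression in (5.5) is affine in $\nu$, and $\sum y^2\nu_y=\sigma^2$. It is therefore at least its value for some single jump size $y$ with rate $\mu_y=\sigma^2/y^2$. Interchanging $s$ and $t$ lets us take $y>0$. Thus
$$W\ge\inf_{y\ge1}y\{B_+(\mu_y)+B_-(\mu_y)\},\qquad B_\pm(\mu)=\inf_{z>0}\frac{L'+\mu(e^{\pm z}-1)}z.\tag{5.6}$$
Note that $\Phi(\sigma^2,L')=\inf_yyB_+(\mu_y)$. If $\mu_y\le L'$, then $B_-(\mu_y)\ge0$, and the corresponding term of (5.6) is at least $\Phi(\sigma^2,L')$.

Now suppose that $\mu=\mu_y>L'$. Let $H(x)=x\log x-x+1$, and define $x_+>0$ and $x_-\in(0,1)$ by
$$H(1+x_+)=H(1-x_-)=L'/\mu.$$
Differentiation in $z$ gives $B_+(\mu)=\mu(1+x_+)$ and $B_-(\mu)=-\mu(1-x_-)$. Since $H(1+x)\le x^2/2\le H(1-x)$ on $[0,1]$, we have $x_+\ge x_-$.

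We use the standard bounds $\log x\le(x-1)/\sqrt x$ for $x\ge1$ and $\log x\le2(x-1)/(x+1)$ for $0<x\le1$. They yield
$$H(1+x_+)\le\frac{x_+^2}{1+\sqrt{1+x_+}},\qquad H(1-x_-)\le\frac{x_-^2}{2-x_-}.$$
The term of (5.6) under consideration is therefore
$$y\mu(x_++x_-)\ge\sigma\sqrt{L'}\Big(\sqrt{1+\sqrt{1+x_-}}+\sqrt{2-x_-}\Big).$$
The bracket is concave in $x_-\in[0,1]$. It is thus at least its smaller endpoint value, $1+\sqrt{1+\sqrt2}>2.55$. Since $\sigma^2\ge\mu>L'$, Lemma 5.1(c) shows that this term also exceeds $\Phi(\sigma^2,L')$.

Hence $W\ge\Phi(\sigma^2,L')$. Letting $\eta\downarrow0$ completes both lower bounds.

**Step 4: matching constructions.** For a law $f$ on $\mathbb Z$, put
$$T(f)=\sum_{x\ge1}\Big\{\max_{z\ge x}f(z)+\max_{z\le-x}f(z)\Big\}.$$
This functional is convex. If $f$ is unimodal with mode $x_0$, then $T(f)\le1+|x_0|M(f)$.

**Lemma 5.2.** *Let $Z$ have a compound Poisson law $f$, and let $R\ge0$ be an integer with $\pi_R=P(|Z|\le R)>0$. Define*
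$$\omega(x)=\frac\lambda{\pi_R}\max_{|s|\le\Delta+R}f(x+s),\qquad\rho=\sum_x\omega(x).$$
*Then*
$$\rho\le\frac\lambda{\pi_R}\{(2\Delta+2R+1)M(f)+T(f)\}.\tag{5.7}$$
*If $\rho<1$, put $G=(1-\rho)\sum_{j\ge0}\omega^{*j}$. Then $p=f*G$ belongs to $\mathcal C$, and $p(I^c)\le f(I^c)+\rho$ for every $I$. If $Z$ has zero shift and symmetric rates, then $p\in\mathcal S$.*

*Proof.* For (5.7), sum separately over $|x|\le\Delta+R$ and $|x|>\Delta+R$. The Fourier transform of $G$ is
$$\frac{1-\rho}{1-\hat\omega}=\exp\sum_{j\ge1}\frac{\hat\omega^j-\rho^j}j.$$
Hence $G$ is compound Poisson, and it is symmetric when $f$ is. This is the classical property of compound geometric laws (Steutel and van Harn, 2003).

For $|t|\le\Delta$, the definition of $\omega$ gives
$$(\omega*f)(x+t)\ge\sum_{|z|\le R}f(z)\,\omega(x+t-z)\ge\lambda f(x).$$
Convolving with $G$ and using $G\ge\omega*G$ gives (2.1). The bound on $p(I^c)$ follows from $G(0)\ge1-\rho$. ∎

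Fix $\eta\in(0,1)$. Put $L_1=(1+\eta)L$, and let
$$\tau_1=\begin{cases}(1+\eta)\tau,&m>\log^2L,\\ \log^6L,&m\le\log^2L.\end{cases}$$
Then $\tau_1\to\infty$ and $\tau_1\ge(1+\eta)\tau$. By homogeneity and Lemma 5.1(b), replacing $(\tau,L)$ with $(\tau_1,L_1)$ multiplies $\Phi$ and $\Psi$ by at most $1+\eta+o(1)$.

It suffices to find a core $Z\sim f$ and an interval $I$ such that
$$M(f)\le\frac{1+o(1)}{\sqrt{2\pi\tau_1}},\quad T(f)=O(L),\quad EZ^2=O(\tau_1),\quad f(I^c)=o(\delta).\tag{5.8}$$
Here $I$ must have length at most $(1+o(1))\Phi(\tau_1,L_1)$, or $(1+o(1))\Psi(\tau_1,L_1)$ for a symmetric core. Indeed, (5.1) allows us to choose $\sqrt{\tau_1}\ll R\ll\Delta$. Then $\pi_R\to1$, and (5.7) gives
$$\rho\le\frac{(1+o(1))\,\delta}{\sqrt{1+\eta}}.$$
Thus $p(I^c)\le\delta$, and we may let $\eta\downarrow0$.

We bound atoms by Fourier inversion and the Laplace approximation
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos t)}dt\sim(2\pi\mu)^{-1/2}\qquad(\mu\to\infty).\tag{5.9}$$

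*The symmetric core.* Let $Z$ be the difference of two independent Poisson variables of mean $\tau_1/2$. This Skellam law is log-concave, so $T(f)\le1$, and (5.9) bounds $M(f)$. Chernoff's inequality gives
$$P\big(|Z|>\Psi(\tau_1,L_1)/2\big)\le2e^{-L_1}=o(\delta).$$
Hence (5.8) holds.

*The skew core when $\tau_1=o(L)$.* Let $Z=N-\lfloor\tau_1\rfloor$, where $N$ is Poisson with mean $\tau_1$. Again $T(f)\le1$, and (5.9) bounds $M(f)$. Except with probability $e^{-L_1}$,
$$0\le N\le\inf_{z>0}\frac{L_1+\tau_1(e^z-1)}z.$$
By Lemma 5.1(b), the right side is $(1+o(1))\Phi(\tau_1,L_1)$.

*The skew core when $\liminf\tau_1/L>0$.* For a given $y$, put $\mu=\tau_1/y^2$. The infimum over $z$ in $\Phi(\tau_1,L_1)$ equals $\sqrt{\tau_1L_1}\,F(\mu/L_1)$, where
$$F(x)=x^{-1/2}\inf_{z>0}\frac{1+x(e^z-1)}z.$$
We have $F(x)\ge\sqrt x$. For $x<1$, splitting at $z=\log(1/x)$ also gives $F(x)\ge(1-x)/(\sqrt x\log(1/x))$. Thus $F$ diverges at $0$ and at $\infty$, and an optimal $y$ exists. By Lemma 5.1(a), this $y$ satisfies
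$$\mu\asymp L,\qquad yL\asymp\Phi(\tau_1,L_1).$$

Let $N$ and $N'$ be independent Poisson variables with means $\mu$ and $\mu'=y^2\sqrt L$, and set
$$Z=y(N-\lfloor\mu\rfloor)+N'-\lfloor\mu'\rfloor.$$
Then $EZ^2=O(\tau_1)$, and
$$M(f)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos yt)-\mu'(1-\cos t)}dt.$$
By (5.9), the range $|t|\le\pi/y$ contributes at most $(1+o(1))/\sqrt{2\pi\tau_1}$. Since $1-\cos t\ge2t^2/\pi^2$, the remaining range contributes $O(y^{-1}e^{-2\sqrt L})=o(\tau_1^{-1/2})$.

Given $N$, the law of $Z$ is unimodal, with mode $y(N-\lfloor\mu\rfloor)$ and largest atom $O(1/y)$. Convexity of $T$ gives $T(f)=O(\sqrt L)$.

Finally, $0\le yN\le\Phi(\tau_1,L_1)$ except with probability $e^{-L_1}$. For every fixed $A>0$, Chernoff's inequality with parameter $A/y$ gives
$$P\big(|N'-\mu'|>2yL/A\big)\le2\exp\big(-2L+A^2e^A\sqrt L\big)=o(\delta).$$
Letting $A$ increase slowly, we see that $N'$ lengthens the interval by only $o(yL)$. This verifies (5.8) and completes the proof of Theorem 2.1. ∎

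### 5.2 Proof of Theorem 2.2

The discrete Laplace law is the law of a difference of two i.i.d. geometric variables, so it belongs to $\mathcal S$. With $\lambda_0=\lambda^{1/\Delta}$, it satisfies
$$\lambda_0^{j+1}\le P(|e_1|>j)=\frac{2\lambda_0^{j+1}}{1+\lambda_0}\le\lambda_0^j.$$
It is symmetric and unimodal, and $\lambda_0^{\Delta r}=\delta$. Its width is therefore $2\Delta r+O(1)$.

Let $x_0$ be a median of any $p\in\mathcal A$. Iterating (2.1) shows that $[x_0+j\Delta,\infty)$ and $(-\infty,x_0-j\Delta]$ each have mass at least $\lambda^j/2$. Hence
$$W_{\mathcal A}\ge2j\Delta+1\qquad\text{for every integer }0\le j<r\Big(1-\frac{\log2}L\Big).$$
This proves part 1 and the lower bound in part 2.

For the upper bound in part 2 we use Lemma 5.2. The law $G$ is that of a sum of i.i.d. jumps with law $\omega/\rho$, and there are more than $k$ jumps with probability $\rho^{k+1}$. If $\rho=O(\lambda L^3)$, this probability is at most
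$$\exp\{-(k+1)L/r+O(\log L)\}=o(\delta).$$

If $\Delta\le L^3$, take $Z=0$ and $R=0$. Then $\rho=(2\Delta+1)\lambda$ and every jump lies in $[-\Delta,\Delta]$. The width is at most $2k\Delta+1$.

If $\Delta>L^3$, take a Skellam core with variance $(\Delta/L)^2$, and let $R=\lceil\Delta L^{-1/4}\rceil$. Chernoff's inequality gives
$$P(|Z|>R)\le2e^{-L^{3/2}/4}=o(\delta),$$
and (5.7) gives $\rho=O(\lambda L)$. By unimodality, the mass of $\omega$ outside $[-\Delta-2R,\Delta+2R]$ is $\lambda P(|Z|>R)/\pi_R=o(\delta)$. Thus, except with probability $o(\delta)$,
$$|e_1|\le k(\Delta+2R)+R=(1+o(1))k\Delta.$$
This proves part 2. ∎

### 5.3 Proof of Theorem 2.3

Fix one of the three classes and let $w$ be its optimal width. By Theorem 2.1 and Corollary 2.1, we have $\sqrt{n\log n}\ll w\ll n$. The same results show that changing $\gamma$ to a fixed $\gamma'$ multiplies $w$ by
$$\frac{\log(1-\gamma)}{\log(1-\gamma')}+o(1).\tag{5.10}$$
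We must prove that $\hat W\sim w$.

**Step 1: linearization.** For natural parameters in $[-2B-b,-b]$, the weights have exponential tails uniformly in $q$. On this interval $u'$ lies between two positive constants and $u''$ is bounded. By Bernstein's inequality, $\zeta=d-Ed$ satisfies $\|\zeta\|_\infty\le C\sqrt{n\log n}=o(w)$ with probability tending to one.

Let $V=(v_{ij})$. We use the following result of Yan and Xu (2013), in the form given by Fan, Zhang and Yan (2020, Lemmas 5.3 and 5.4). Suppose that a symmetric matrix $V$ has off-diagonal entries between two positive constants, and that $v_{ii}=\sum_{j\ne i}v_{ij}$. Then all entries of
$$U=V^{-1}-\operatorname{diag}(1/v_{ii})$$
are $O(n^{-2})$. In particular, $\|V^{-1}x\|_\infty\le C\|x\|_\infty/n$.

With $\theta=\hat\alpha-\alpha$, equation (2.2) reads
$$e-c_0\mathbf 1+\zeta=V\theta+g(\theta),\tag{5.11}$$
where $\|g(\theta)\|_\infty\le Cn\|\theta\|_\infty^2$ for $\|\theta\|_\infty\le b/2$.

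Fix $C_1$. If a solution has $\|\theta\|_\infty\le C_1w/n$ and $\|\zeta\|_\infty=o(w)$, then $\|e-c_0\mathbf 1\|_\infty\le C_2w$ for a constant $C_2\ge2$. In that case $e-c_0\mathbf 1$ equals the vector $\xi$ with i.i.d. coordinates
$$\xi_i=(e_i-c_0)\mathbf 1\{|e_i-c_0|\le C_2w\}.$$
By Hoeffding's inequality, with probability tending to one,
$$\max_i\big|v_{ii}\{U(\xi-E\xi)\}_i\big|\le Cw\sqrt{\log n/n}.$$
Therefore, outside an event of probability $o(1)$, every solution with $\|\theta\|_\infty\le C_1w/n$ satisfies
$$v_{ii}\theta_i=e_i-c_0+s_i+o(w),\qquad s_i=v_{ii}(UE\xi)_i.\tag{5.12}$$
This holds uniformly in $i$, $p$ and $c_0$. The shifts $s_i$ are deterministic, and $|s_i|\le C|E\xi_1|$.

**Step 2: lower bound.** Suppose that $J\ni0$ has length at most $w$ and coverage at least $1-\gamma$. On the coverage event we have $\|\theta\|_\infty\le C_1w/n$ for a suitable constant $C_1$. By (5.12), there are deterministic intervals $J_i$, each longer than $J$ by $o(w)$, such that
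$$\prod_ip(J_i)\ge1-\gamma-o(1).$$
For every fixed $\gamma'>\gamma$, one of them satisfies $p(J_i)^n\ge1-\gamma'$. Applying (5.10) and letting $\gamma'\downarrow\gamma$ gives $\hat W\ge(1-o(1))w$.

**Step 3: upper bound.** Take $\gamma'<\gamma$ close to $\gamma$. Choose an optimal law and interval $I$ at level $\gamma'$, so that $I$ has length at most $2w$. Put $c_0=E(e_1\mid e_1\in I)$. Then $E\xi_1=O(w/n)$, and hence $s_i=o(w)$.

With probability at least $1-\gamma'-o(1)$, all $e_i$ lie in $I$ and $\|\zeta\|_\infty=o(w)$. On this event, for a large constant $C_1$, the continuous map
$$\theta\mapsto V^{-1}\{e-c_0\mathbf 1+\zeta-g(\theta)\}$$
sends the cube $\{\|\theta\|_\infty\le C_1w/n\}$ into itself, because $w=o(n)$. Brouwer's theorem gives a solution of (5.11) in this cube. It is the only solution of (2.2), since the log-partition function is strictly convex.

By (5.12), the interval $I-c_0$, enlarged by $o(w)$, has coverage at least $1-\gamma$. It also contains $0$. Applying (5.10) and letting $\gamma'\uparrow\gamma$ gives $\hat W\le(1+o(1))w$. ∎
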